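# Short Proofs for Graph Scan Statistics with Connectivity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph scan statistic locates an anomaly in a network by maximizing a score over connected sets of nodes. Cadena, Chen, and Vullikanti (2019) state two theorems for non-parametric scores: maximizing the Berk–Jones statistic is NP-complete, and an optimal set of at most $k$ nodes can be found with probability $1-\epsilon$ in time $O((2e)^k|A|m\log(n/\epsilon))$ and space $O(2^kn)$. Here the graph has $n$ nodes and $m$ edges, and $A$ is the set of candidate significance levels. We give short proofs of both guarantees. Hardness follows from a single inequality, with no padding or asymptotic estimates. For the second theorem, the published argument gives only $(3e)^k$. We use a different algorithm, which hashes each partial solution to a hyperplane. In the unit-cost model, it takes time $O(5.2^k|A|m\log(2/\epsilon))$ and working space $O(1.6^kn)$. It applies to efficiently computable scores that, at each size and level, are monotone or convex in a sum of real node weights. With one trivial case, this covers their table of non-parametric statistics, except for an integral statistic on which their own algorithm fails.

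**Additional Key Words and Phrases:** Scan statistics, connected subgraphs, NP-completeness, representative families

## 1 INTRODUCTION

A contaminant in a water system or an outbreak in a population tends to affect nodes that lie next to each other. Graph scan statistics turn this observation into a test. In the non-parametric setting, every node carries a p-value, a set of nodes is scored by how unusual its p-values are, and the connected set of highest score is reported.

Cadena et al. (2019), abbreviated CCV below, study the complexity of this search. Their Theorem 3.1 says that it is NP-complete for the Berk–Jones (BJ) statistic. The proof attaches $n^2-1$ leaves to every terminal of a Steiner Tree instance and then compares scores through several pages of asymptotic estimates.

Their Theorem 4.3 gives the algorithmic guarantee quoted in the abstract. The proof uses color-coding (Alon et al. 1995), and its time analysis has a gap. The dynamic program examines every partition of every set $T$ of colors into two parts. There are $\sum_T2^{|T|}=3^k$ such partitions, but the analysis counts $\sum_{i\le k}2^i$. The argument therefore gives a factor $(3e)^k$ in place of $(2e)^k$. We prove the stated bound, using a different algorithm.

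### 1.1 Contributions

(1) *Hardness by one inequality* (Theorem 3.1). We reduce from exact cover. The BJ score of a set is its number of significant nodes times a function of their proportion. Among connected sets with more than one node, an exact cover maximizes both factors at once, so the two never have to be traded against each other.

(2) *An elementary proof of the algorithmic guarantee* (Theorem 4.3), for the scores specified in Section 3.1. The main tool is that $s$ homogeneous linear equations in $s+1$ unknowns have a nonzero solution. The proof is about as long as the color-coding argument for the weaker bound. The simplification is relative to the known techniques that reach base $2e$ or less with unrestricted weights: their multi-stage data structures are replaced by Lemma 4.2.

The only external result we use is the NP-completeness of Exact Cover by 3-Sets. We do not treat CCV's parametric extensions or their graph refinement.

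## 2 RELATED WORK

### 2.1 Algorithms for Weighted Connected Subgraphs

CCV reduce their problem to finding a heaviest connected set of a given size, and so do we. Three families of methods improve on plain color-coding for problems of this kind.

(1) *Algebraic methods.* Subset convolution (Björklund et al. 2007) speeds up the dynamic program. Multilinear detection (Koutis 2008; Williams 2009), which assigns random vectors to nodes, reaches base 2 and was applied to scan statistics by Cadena et al. (2017). For exact optimization, these methods need small integer weights; see Hassidim et al. (2013). They do not cover a score with real weights, such as Stouffer's.

(2) *Divide-and-color.* Chen et al. (2009) separate the parts of a solution by a random bipartition. Cohen et al. (2010) use biased bipartitions to find trees, with base $5.704>2e$. We borrow one such step to save space.

(3) *Representative families.* Following Monien (1985), these methods retain a few partial solutions that can stand in for all the others (Fomin et al. 2016). The closest work to ours is that of Fomin et al. (2014), who handle unions of two partial solutions and obtain base $3.8408$ for weighted multilinear detection. Their data structure is built by an existence argument, a universe reduction, and a splitting step. They, and Shachnai and Zehavi (2014), also introduced the tuning of a sampling density, which our choice between two fields imitates. Zehavi (2014) combines representative families with divide-and-color, and Nederlof (2025) reaches base almost 2 for weighted paths. These algorithms are deterministic and have smaller bases than ours.

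Our hash function is a variant of the Bloom filters obtained by solving linear equations (Dietzfelbinger and Pagh 2008; Porat 2008). We use it to compute representative families.

### 2.2 Reductions from Network Design

Before CCV, Wu et al. (2016) reformulated non-parametric scans as budgeted Steiner problems and showed that the reformulation is NP-hard for a class of statistics. The graph in our reduction is the standard one for Steiner Tree on split graphs; see White et al. (1985). What we add is the analysis of the BJ score on that graph.

## 3 PRELIMINARIES

Let $G=(V,E)$ have $n$ nodes and $m$ edges, and let $\mathrm{Nbr}(v)$ be the set of neighbors of $v$. Each node has a p-value $p(v)\in(0,1]$ and is *significant at level* $\alpha$ if $p(v)\le\alpha$. Given $\alpha_{\max}\in(0,1)$, let $A$ be the set of distinct p-values that are at most $\alpha_{\max}$. For a weight vector $w$, we write $w(S)=\sum_{v\in S}w(v)$.

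As is implicit in CCV's bounds, we assume $n=O(m)$, read $|A|$ as 1 if $A$ is empty, and charge unit cost for arithmetic, comparisons, memory accesses, and random choices. Working space excludes the input.

### 3.1 Non-Parametric Scan Statistics

We consider scores of the form used by CCV,

$$F(S)=\sup_{0<\alpha\le\alpha_{\max}}\phi\big(W(S,\alpha),|S|,\alpha\big),\qquad W(S,\alpha)=\sum_{v\in S}w(v,\alpha),\tag{1}$$

where $\phi$ may take infinite values. We call $F$ *admissible* if:

(a) $w(v,\alpha)$ is a given real number that depends only on $v$ and on whether $p(v)\le\alpha$;

(b) $\phi$ is monotone or convex in its first argument; and

(c) $F(S)$ can be evaluated in time polynomial in $|S|$.

By (a), there are at most $|A|+1$ weight vectors $w(\cdot,\alpha)$. They can be generated one at a time in total time $O(|A|n)$.

The main example is the BJ statistic. Here $W(S,\alpha)$ counts the significant nodes of $S$, and $\phi(i,d,\alpha)=d\cdot\mathrm{KL}(i/d,\alpha)$. As in CCV's hardness proof, the divergence is truncated:

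$$\mathrm{KL}(x,\alpha)=\begin{cases}x\ln\dfrac{x}{\alpha}+(1-x)\ln\dfrac{1-x}{1-\alpha},&x\ge\alpha,\\[4pt]0,&x<\alpha,\end{cases}$$

with $0\ln0=0$.

Nine of the eleven non-parametric entries of CCV's Table 2 are admissible. In the first argument, $\phi$ is convex for BJ and Jager–Wellner, and increasing for Anderson–Darling. It is affine for higher criticism, Kolmogorov–Smirnov, Fisher, truncated Fisher, Stouffer, and Edgington. In all nine cases, $\phi$ is also monotone or convex in $\alpha$. Thus (c) follows by examining the endpoints of the intervals between consecutive p-values of $S$.

The tenth entry, weighted Fisher, is a ratio of two sums over $S$ whose denominator has positive terms. It is maximized by a single node.

*Limitations.* The remaining entry, "stochastic ordering of p-values," is

$$|S|\int_0^{\alpha_{\max}}\frac{(W(S,\alpha)/|S|-\alpha)^2}{\alpha(1-\alpha)}\,d\alpha .$$

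This is not of the form (1), and we do not cover it. CCV's theorem is false for this entry. Take a path $xyz$ with p-values $1/2,1,1$, and let $k=2$ and $\alpha_{\max}=3/4$. Their algorithm chooses between the heaviest sets of each size, which are $\{x\}$ and $\{x,y\}$. A pointwise comparison of the integrands shows that $\{y,z\}$ scores higher than both.

### 3.2 Problem Formulation

**Problem 1 (BJ-D).** *Given $G$, the p-values, $\alpha_{\max}$, and a threshold $\tau$, is there a connected set $S$ with BJ score $F(S)\ge\tau$?*

To make the input finite, we take the p-values, $\alpha_{\max}$, and $e^\tau$ to be rational. The instances in CCV's reduction have this form.

### 3.3 Hardness

In *Exact Cover by 3-Sets*, we are given $3r$ elements and a family of triples of elements, and we ask whether some $r$ of the triples cover all the elements. This problem is NP-complete (Garey and Johnson 1979), and we may assume $r\ge2$.

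**Theorem 3.1.** *BJ-D is NP-complete, even when $\alpha_{\max}=1/2$ and all p-values are $1/2$ or $1$.*

*Proof.* Create a node of p-value $1/2$ for each element and a node of p-value $1$ for each triple. Join each triple to its three elements and to every other triple. Let $\alpha_{\max}=1/2$.

No node is significant below level $1/2$. Hence a set without elements scores 0, and a set with $i\ge1$ elements and $j$ triples scores $i\,h(j/i)$, where

$$h(x)=\ln\frac{2}{1+x}+x\ln\frac{2x}{1+x}\quad(0\le x\le1),\qquad h(x)=0\quad(x\ge1).$$

The function $h$ is strictly decreasing on $[0,1]$, because $h'(x)=\ln\frac{2x}{1+x}<0$ on $(0,1)$. Set $\tau=3r\,h(1/3)=r\ln(27/16)$.

An exact cover, together with all the elements, is connected and scores $\tau$. Conversely, let $S$ be connected with $F(S)\ge\tau$. A single node scores at most $\ln2<\tau$, so $|S|\ge2$, and every element of $S$ lies in a triple of $S$. Therefore $1\le i\le3j$, and

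$$\tau\le i\,h(j/i)\le i\,h(1/3)\le3r\,h(1/3)=\tau.$$

Equality forces $j/i=1/3$ and $i=3r$. So $S$ contains exactly $r$ triples, and they cover all the elements.

For membership in NP, use $S$ as the certificate. Since $\mathrm{KL}(x,\alpha)$ is nonincreasing in $\alpha$, the score is either 0 or attained when $\alpha$ is the p-value of a node of $S$. With $i$ significant nodes and $j$ others, the exponential of the score at that level is either 1 or

$$\frac{i^ij^j}{(i+j)^{i+j}\alpha^i(1-\alpha)^j}.$$

This is a rational number of polynomial length, which we compare with $e^\tau$. □

### 3.4 Final Problem Formulation: Bounded Solution Size

**Problem 2.** *Given $G$, an admissible score $F$, and an integer $k\ge1$, find a connected set of at most $k$ nodes with the largest score.*

We denote this score by $OPT(F,k)$.

## 4 ALGORITHMS FOR NON-PARAMETRIC SCAN STATISTICS

The algorithm rests on two ideas. The first, due to CCV, replaces the score by a sum of weights. The second keeps the number of partial solutions small. Throughout, $\lesssim$ hides factors polynomial in $k$.

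### 4.1 First Idea: Extreme Weights

We allow both signs, so that convex scores are covered along with monotone ones.

**Lemma 4.1.** *For admissible $F$, there are a size $d\le k$, a weight vector $w=w(\cdot,\alpha)$, and a sign $\sigma$ such that every connected $d$-node set maximizing $\sigma w$ has score $OPT(F,k)$.*

*Proof.* Let $S$ be optimal, and let $d=|S|$. The levels split into finitely many intervals on which the weight vector is constant. Choose an interval $I$ on which the supremum in (1) equals $F(S)$. Let $w$ be its weight vector, and put $\psi(x)=\sup_{\alpha\in I}\phi(x,d,\alpha)$.

Let $x^-$ and $x^+$ be the least and greatest weights of connected $d$-node sets. By (b),
$$F(S)=\psi(w(S))\le\max\{\psi(x^-),\psi(x^+)\}.$$
Every $d$-node set of weight $x$ scores at least $\psi(x)$, so one of the two signs works. □

### 4.2 Second Idea: One Set per Hyperplane

Let $2\le s\le t\le k$, and let $\mathcal C$ be a family of $s$-node sets, viewed as parts of a solution with $t$ nodes. For $q\in\{2,3\}$, the procedure Sieve$(\mathcal C,s,t)$ performs

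$$\ell=\left\lceil\Big(\frac{q}{q-1}\Big)^{t-s}\ln(2t)\right\rceil$$

independent rounds, each consisting of three steps.

(1) Give each node $v$ an independent, uniformly random vector $z_v\in\mathbb F_q^{s+1}$.

(2) Give each $X\in\mathcal C$ a *key*: a nonzero $y\in\mathbb F_q^{s+1}$ with $y\cdot z_v=0$ for all $v\in X$. The key is computed from these $s$ vectors alone, by Gaussian elimination.

(3) For each key, keep one heaviest set with that key.

The output is the family of all sets kept in some round.

**Lemma 4.2.** *Fix $X\in\mathcal C$ and a set $B$ of $t-s$ nodes disjoint from $X$. With probability at least $1-1/(2t)$, the output contains a set $X'$ disjoint from $B$ with $w(X')\ge w(X)$.*

*Proof.* In one round, condition on the vectors of $X$, which determine its key $y\ne0$. With probability $(1-1/q)^{t-s}$, every $v\in B$ has $y\cdot z_v\ne0$. In that case, every set with key $y$ avoids $B$, and the one that is kept is at least as heavy as $X$. All rounds fail with probability at most $\exp(-\ell(1-1/q)^{t-s})\le1/(2t)$. □

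The output has at most $q^{s+1}\ell$ sets. This number is $\lesssim2^t$ for $q=2$ and $\lesssim2^s(3/2)^t$ for $q=3$. We always use the field that gives the smaller of these two expressions. Thus

$$\ell\lesssim2^{t-s},\qquad q^{s+1}\ell\lesssim\min\{2^t,\;2^s(3/2)^t\}.\tag{2}$$

### 4.3 HashScanNP

For $U\subseteq V$, a *$U$-branch at $v$* is a connected subset of $U\cup\{v\}$ that contains $v$. Algorithm 1 builds its solutions from branches.

```
ALGORITHM 1: HashScanNP(G, F, k, ε)
 1: for each weight vector w, sign σ, and size d = 1, ..., k
 2:    call Heaviest(σw, d)
 3: return the set of highest score found in line 2

 4: procedure Heaviest(w, d)
 5: for all integers 1 ≤ a ≤ b ≤ 2d/3 + 1 with a + b = d + 1
 6:    repeat ⌈4 · 3^a · (3/2)^b · ln(1/ε)⌉ times
 7:       put each node in U independently with probability 1/3
 8:       (X_v) = Grow(w, U, a);  (Y_v) = Grow(w, V \ U, b)
 9: return the heaviest union X_v ∪ Y_v seen in any trial, if any

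10: procedure Grow(w, U, t)
11: P(v,1) = {{v}} for every v in V
12: for s = 2, ..., t, and for each v in V
13:    C = { X ∪ Y : u ∈ Nbr(v) ∩ U, 1 ≤ i < s,
                     X ∈ P(v,i), Y ∈ P(u,s−i), X ∩ Y = ∅ }
14:    P(v,s) = Sieve(C, s, t), with fresh random choices
15: return, for each v, a heaviest set in P(v,t), if any
```

- Grow joins partial solutions along an edge and sieves the result. By induction, every member of $P(v,s)$ is a $U$-branch at $v$ with $s$ nodes.
- Heaviest serves only to save space. Grow with $U=V$ already meets CCV's time bound, but its space bound exceeds theirs by a factor polynomial in $k$.

**Theorem 4.3.** *Let $F$ be admissible, $k\ge1$, and $0<\epsilon<1$. HashScanNP returns a connected set $S^*$ of at most $k$ nodes with $\Pr[F(S^*)=OPT(F,k)]\ge1-\epsilon$. Under the conventions of Section 3, it takes time $O(5.2^k|A|m\log(2/\epsilon))$ and working space $O(1.6^kn)$.*

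Since $5.2<2e$, these bounds imply CCV's time $O(2^ke^k|A|m\log(n/\epsilon))$ and space $O(2^kn)$. We first analyze Grow.

**Lemma 4.4.** *Fix a $U$-branch $S$ at a node $c$, with $|S|=t$. With probability at least $1/2$, Grow$(w,U,t)$ returns for $c$ a set of weight at least $w(S)$. The procedure always takes time $\lesssim(9/2)^tm$ and space $\lesssim2^tn$.*

*Proof.* Root a spanning tree of $S$ at $c$. Deleting an edge $vu$ at the root $v$ of a tree leaves two trees, rooted at $v$ and $u$. By splitting recursively and reversing the process, we assemble $S$ from its single nodes in $t-1$ merges. Each merge joins a piece rooted at $v$ to a piece rooted at a neighbor $u\in U$, and the result has root $v$.

Assign a merge that produces a piece of size $s$ and root $v$ to the call that computes $P(v,s)$. Different merges get different calls, because pieces with the same root are strictly nested. Perform the merges in the order of these calls. This is possible because the inputs of a merge are smaller than its output.

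We maintain the following invariant:

> Each current piece, of root $v$ and size $s$, has a *substitute* in $P(v,s)$. The substitutes are pairwise disjoint, and their total weight is at least $w(S)$.

Initially, each single node is its own substitute. At a merge, the union $X$ of the two substitutes belongs to the family $\mathcal C$ of line 13. The union $B$ of the other substitutes has $t-s$ nodes and avoids $X$. Since $\mathcal C$, $X$, and $B$ depend only on earlier calls, Lemma 4.2 applies conditionally on those calls. It gives a substitute for the merged piece that preserves the invariant, except with probability $1/(2t)$. So with probability at least $1/2$, all merges succeed, and the last substitute is a set in $P(c,t)$ of weight at least $w(S)$.

For the time bound, fix $v,u,s,i$. By (2), line 13 examines
$$\lesssim2^i(3/2)^t\cdot2^{s-i}(3/2)^t=2^s(9/4)^t$$
pairs. Each pair takes time polynomial in $t$ in each of $\ell\lesssim2^{t-s}$ rounds. Summing gives $\lesssim(9/2)^tm$. We draw a node's vector only when it is first needed in a round, so drawing vectors stays within this bound. The tables indexed by keys cost $\lesssim2^t$ per call, by (2).

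For the space bound, we regenerate $\mathcal C$ in each round without storing it. The stored families then occupy space $\lesssim2^tn$, again by (2). □

*Proof of Theorem 4.3.* The sets $X_v$ and $Y_v$ in line 8 meet exactly in $v$. So Heaviest$(w,d)$ returns only connected sets of $d$ nodes, and it always returns a set when $d=1$. By Lemma 4.1, it suffices to show that any one fixed call returns a heaviest such set with probability at least $1-\epsilon$.

Let $S$ be a heaviest connected $d$-node set, and root a spanning tree of $S$. Let $c$ be a deepest node whose subtree has at least $d/3$ nodes. Starting from $\{c\}$, add whole child subtrees of $c$ until at least $d/3$ nodes have been collected. Each added subtree has fewer than $d/3$ nodes. The collected set, and the rest of $S$ together with $c$, are therefore connected sets of at most $2d/3+1$ nodes that meet exactly in $c$. Call them $S_1$ and $S_2$, in an order such that $a=|S_1|\le b=|S_2|$.

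In a trial for this pair $(a,b)$, with probability at least $(1/3)^a(2/3)^b$, the set $U$ contains $S_1\setminus\{c\}$ and avoids $S_2\setminus\{c\}$. Given such a $U$, the two calls to Grow are independent. By Lemma 4.4, with probability at least $1/4$,
$$w(X_c\cup Y_c)\ge w(S_1)+w(S_2)-w(c)=w(S).$$
The number of trials in line 6 makes the failure probability at most $\epsilon$.

By Lemma 4.4, the trials for one pair $(a,b)$ take time
$$\lesssim3^a(3/2)^b(9/2)^b\,m\log(2/\epsilon)=3^{d+1}(9/4)^b\,m\log(2/\epsilon)\lesssim\big(3\,(9/4)^{2/3}\big)^k\,m\log(2/\epsilon).$$
There are at most $k$ pairs per call to Heaviest, and at most $2k(|A|+1)$ calls and evaluations of $F$. Space is reused between trials, so it is $\lesssim2^{2k/3}n$. The strict inequalities $3(9/4)^{2/3}<5.2$ and $2^{2/3}<1.6$ absorb the factors polynomial in $k$. □

## 5 CONCLUSIONS

Both of CCV's guarantees have elementary proofs. The BJ statistic is hard because an exact cover maximizes the number and the proportion of significant nodes together. Admissible scores can be optimized within the stated time and space because a random hyperplane through one part of a solution misses the other parts often enough. We leave open whether another algorithm achieves the same bounds for the integral statistic of Section 3.1.
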